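\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lone}{\mathscr{L}_1(\mathcal{D})}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\uu}{\mathbf{u}}

\title{Sharp lower bounds for rational approximation of\\ Stieltjes transforms with shared poles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rational empirical interpolation method of Li and Li approximates $J$ target functions on $[\eta,1]$ by partial fractions with $n$ shared negative poles. Its analysis covers Stieltjes transforms of signed measures, for which Zolotarev poles are known to give a geometric rate $\rho^n$. We determine how much can be gained, in the worst case over fixed targets in this class, by adapting the poles to the targets. With complex poles, any $J$ targets are approximated to order $n\rho^{(1+1/J)n}$ for infinitely many $n$, and an explicit family shows that the exponent $1+1/J$ is optimal. With real poles the exponent cannot be improved at all: we construct one target whose best error is $\rho^{n+o(n)}$ along the whole sequence of degrees. Hence the doubling of the exponent in the Parfenov--Prokhorov theorem fails for real poles, even when all singularities of the target are real.
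\end{abstract}

\noindent\textbf{Key words.} rational approximation, empirical interpolation method, shared poles, lower bounds, Hankel operators, real-rooted polynomials

\smallskip
\noindent\textbf{MSC codes.} 41A20, 41A25, 41A28, 65D15

\section{Introduction}
Many solvers for fractional diffusion apply a function of a positive-definite operator by solving a few shifted linear systems (cf.~\cite{BP,Hof}). When several fractional orders or step sizes occur, there are several target functions $f_1,\ldots,f_J$ on the rescaled spectral interval $I=[\eta,1]$, $0<\eta<1$. The same $n$ linear solvers serve all of them if the approximants have the form
\begin{equation}\label{shared}
r_j(x)=\sum_{i=1}^n\frac{c_{j,i}}{x+b_i},\qquad 1\le j\le J,
\end{equation}
with poles $-b_i$ that do not depend on $j$.

Shared poles are produced by set-valued versions of the AAA algorithm \cite{LMPV,GG} and by the rational Empirical Interpolation Method (rEIM) of Li and Li \cite{LL}. The rEIM draws its terms from the dictionary
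\begin{equation}\label{dictionary}
\D=\Big\{g(x,b)=\frac{\eta+b}{x+b}:\ b\in(0,\infty)\Big\}.
\end{equation}
For targets in the variation space $\Lone$, which consists of Stieltjes transforms of signed measures, its error is bounded in \cite{LL} by $O(\exp(-c\sqrt n))$ times a factor built from Lebesgue constants. A root-exponential $L^2$ bound is proved there for the orthogonal greedy algorithm of \cite{LZZ}. Zolotarev poles, which ignore the targets, give the geometric rate $\rho^n$ on the same class (cf.~\cite{MR}), where
\begin{equation}\label{rho}
\rho=\exp\Big(-\pi\frac{\mathrm K(\sqrt\eta)}{\mathrm K(\sqrt{1-\eta})}\Big)
\end{equation}
and $\mathrm K(k)$ is the complete elliptic integral of modulus $k$. For small $\eta$ one has $\log(1/\rho)\approx\pi^2/\log(16/\eta)$.

For a single target, adapted poles can double this exponent. If the measure is positive, negative poles achieve the rate $\rho^{2n}$, see \cite{Gon,BBL}. For a general function holomorphic off $[-\infty,0]$ the gain may be absent at some degrees \cite{LT}. However, the best errors $E_n$ with complex poles always satisfy $\liminf E_n^{1/n}\le\rho^2$. This was conjectured by Gonchar and proved by Parfenov \cite{Par} and Prokhorov \cite{Pro}; see \cite{BSY,Tre} for recent accounts. Thus a lower bound in which the target changes with $n$, such as a bound for the Kolmogorov width, does not tell us how well fixed targets can be approximated. The setting of \cite{LL} differs from the classical one in two ways: the poles are shared, and they are real.

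In this paper we find the exact cost of both restrictions. Let $E_n^\C(\ff)$ and $E_n^\R(\ff)$ be the best uniform errors of \eqref{shared} for $\ff=(f_1,\ldots,f_J)$ with complex and with real poles, respectively. We prove that for every $J\ge1$,
\begin{equation}\label{main}
\max_{\ff\in\Lone^J}\ \liminf_{n\to\infty}E_n^\C(\ff)^{1/n}=\rho^{1+1/J},
\qquad
\max_{\ff\in\Lone^J}\ \liminf_{n\to\infty}E_n^\R(\ff)^{1/n}=\rho.
\end{equation}
The first identity shows that, in the worst case, fitting the poles to $J$ targets saves asymptotically at most a fraction $1/(J+1)$ of the poles required at the rate $\rho^n$. The second shows that no algorithm based on the dictionary \eqref{dictionary} has a geometric rate better than $\rho^n$ on all of $\Lone$. This remains true if there is only one target, if the constants may depend on that target, and if only a subsequence of degrees is considered.

The number $n+n/J$ is the familiar order of simultaneous Pad\'e approximants and of simultaneous Gaussian quadrature \cite{Bor}. Their convergence has been studied for special systems, notably those of Angelesco and Nikishin \cite{GR,FL}. In contrast, our upper bound assumes no relation among the targets, and our lower bound applies to all approximants. The upper bound follows Parfenov's method of estimating products of singular values of a Hankel operator. Real poles are known to slow down the approximation of $e^{-x}$ on $[0,\infty)$, see \cite{And,Borw}, but we know of no earlier result like the second identity in \eqref{main}. Its proof rests on a quantitative form of the fact that a real-rooted polynomial has no two consecutive zero coefficients between nonzero ones. That fact also separates the real and complex ranks of binary monomials \cite{BCG}.

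We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $\eta$. Constants in $O(\cdot)$ may depend on $J$ and other fixed data, but not on $n$. For a function $p$ on $[-1,1]$, $\|p\|$ is its maximum norm, and for a measure $\mu$, $\|\mu\|$ is its total variation. Section~\ref{sec:results} states the results, and section~\ref{sec:moments} translates the problem into one about polynomials. Complex poles are treated in section~\ref{sec:complex} and real poles in section~\ref{sec:real}.

\section{Rational Approximation with Shared Poles}\label{sec:results}
As in \cite{LL}, let $B_1(\D)$ be the closed symmetric convex hull of $\D$ in $C(I)$, and let $\Lone=\bigcup_{c>0}cB_1(\D)$. With $g(x,\infty)=1$, the closure of $\D$ is the compact set $\{g(\cdot,b):0\le b\le\infty\}$. Therefore
\begin{equation}\label{ball}
B_1(\D)=\Big\{\int_{[0,\infty]}g(\cdot,b)\,d\nu(b):\ \nu\text{ real},\ \|\nu\|\le1\Big\}.
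\end{equation}
We call such an integral a \emph{Stieltjes function} when $\nu$ is a finite positive measure. For $\ff=(f_1,\ldots,f_J)$ and $n\ge0$, set
\begin{equation*}
E_n^\C(\ff)=\inf\ \max_{1\le j\le J}\|f_j-r_j\|_{L^\infty(I)},
\end{equation*}
where the infimum runs over \eqref{shared} with $c_{j,i}\in\C$ and $-b_i\in\C\setminus I$. Requiring $b_i\in\R$ defines $E_n^\R(\ff)$, and requiring $b_i>0$ defines $E_n^\D(\ff)$. These quantities are nonincreasing in $n$ and satisfy $E_n^\C\le E_n^\R\le E_n^\D$. Multiple poles are included as limits, and constant terms cost at most one more pole.

\subsection{Complex Poles}
Our first theorem holds for arbitrary targets in $B_1(\D)$. For $J=1$ it is a quantitative form of Parfenov's theorem in this setting.

\begin{theorem}\label{thm:upper}
There is a constant $C$ depending only on $\eta$ such that for all $J,n\ge1$ and $\ff\in B_1(\D)^J$,
\begin{equation}\label{product}
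\prod_{k=0}^{n-1}E_k^\C(\ff)\le\prod_{k=0}^{n-1}\Big(C\sqrt J\,(k+1)\,\rho^{(1+1/J)k}\Big).
\end{equation}
In particular, $E_n^\C(\ff)\le2C\sqrt J\,(n+1)\rho^{(1+1/J)n}$ for infinitely many $n$.
\end{theorem}

The exponent is optimal. The targets that show this are explicit series of dictionary elements, see \eqref{example}.

\begin{theorem}\label{thm:example}
For every $J\ge1$ there are Stieltjes functions $\ff^*=(f_1^*,\ldots,f_J^*)$ and a constant $C=C(\eta,J)$ such that for all large $n$,
\begin{equation*}
e^{-C\sqrt n\log^2n}\rho^{(1+1/J)n}\le E_n^\C(\ff^*)\le E_n^\D(\ff^*)\le e^{C\sqrt n\log^2n}\rho^{(1+1/J)n}.
\end{equation*}
\end{theorem}

The same rate is also typical, in the following sense.

\begin{theorem}\label{thm:typical}
Let $\ff\in\Lone^J$, and let $\ff^*$ be given by \eqref{example}. For all $\lambda\in\R$ outside a set of Hausdorff dimension zero,
\begin{equation*}
\lim_{n\to\infty}E_n^\C(\ff+\lambda\ff^*)^{1/n}=\rho^{1+1/J}.
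\end{equation*}
\end{theorem}

\subsection{Real Poles}
Negative poles attain the optimal exponent for $\ff^*$. The next theorem shows that, for other targets, real poles may fail to improve on the Zolotarev exponent.

\begin{theorem}\label{thm:real}
There is a function $f\in B_1(\D)$ such that
\begin{equation*}
\lim_{n\to\infty}E_n^\R(f)^{1/n}=\lim_{n\to\infty}E_n^\D(f)^{1/n}=\rho.
\end{equation*}
The same holds with $f$ replaced by a suitable pair $(f_+,f_-)$ of Stieltjes functions.
\end{theorem}

Together with the classical bounds \eqref{classical} below, Theorems~\ref{thm:upper}, \ref{thm:example} and~\ref{thm:real} give the following corollary.

\begin{corollary}
The identities \eqref{main} hold for every $J\ge1$, and the second also holds for $E_n^\D$. If the targets are restricted to Stieltjes functions, the maxima are unchanged, except that the second becomes $\rho^2$ when $J=1$.
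\end{corollary}

All our lower bounds remain valid for errors measured in $L^p(I)$, $1\le p\le\infty$, see Remark~\ref{rem:Lp}. They therefore apply to the orthogonal greedy algorithm as well as to the rEIM.

\section{Reduction to Polynomial Moments}\label{sec:moments}
\subsection{Conformal Parametrization of the Dictionary}
We use classical changes of variables. Let $\mathbb D$ be the unit disk and put
\begin{equation*}
x=\frac{1+\eta}2-\frac{1-\eta}2\cos\vartheta,\qquad
-b=\frac{1+\eta}2-\frac{1-\eta}4\big(\zeta+\zeta^{-1}\big).
\end{equation*}
The map $\zeta\mapsto-b$ takes $\mathbb D$ conformally onto $\overline\C\setminus I$. The range $b\in[0,\infty]$ corresponds to $\zeta\in[0,\zeta_0]$, where $\zeta_0=(1-\sqrt\eta)/(1+\sqrt\eta)$. A direct calculation gives
\begin{equation}\label{poisson}
g(x,b)=\frac{1-\zeta}{1+\zeta}P_\zeta(x),\qquad P_\zeta(x)=1+2\sum_{k\ge1}\zeta^k\cos k\vartheta .
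\end{equation}

The Gr\"otzsch ring $\mathbb D\setminus[0,\zeta_0]$ has modulus $\log(1/\rho)$, with $\rho$ as in \eqref{rho}. Let $W$ map it conformally onto $\{1<|w|<1/\rho\}$, with $W(1)=1/\rho$. Since $W$ commutes with conjugation, $\tau=(W+W^{-1})/2$ has equal values on the two sides of the slit. Hence $\tau$ maps $\mathbb D$ conformally onto the interior $\mathcal E$ of the ellipse with foci $\pm1$ and semiaxis sum $1/\rho$, and $\tau([0,\zeta_0])=[-1,1]$. By reflection, $W$ and $\tau$ extend analytically across the unit circle.

Let $\zeta(t)$ be the inverse of $\tau$. Each pole $-b\notin I$ corresponds to one point of $\mathcal E$, which we call its \emph{node}. Real poles have real nodes, and the nodes of negative poles fill $(-1,1)$. For a measure $\mu$ with compact support in $\mathcal E$, define
\begin{equation}\label{fmu}
f_\mu=\int P_{\zeta(t)}\,d\mu(t)=m_0+2\sum_{k\ge1}m_k\cos k\vartheta,\qquad m_k=\int\zeta(t)^k\,d\mu(t).
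\end{equation}
The factor $(1-\zeta)/(1+\zeta)$ lies in $[\sqrt\eta,1]$ for $\zeta\in[0,\zeta_0]$. By \eqref{ball} and \eqref{poisson}, each $f\in B_1(\D)$ equals $f_\mu$ for a real measure $\mu$ on $[-1,1]$ with $\|\mu\|\le1$. Conversely, every finite real measure $\mu$ on $[-1,1]$ gives $f_\mu\in\Lone$, and $f_\mu$ is a Stieltjes function if $\mu\ge0$.

\begin{lemma}\label{lem:transfer}
Let $\mu$ be a finite measure on $[-1,1]$.
\begin{enumerate}
\item[(i)] Let $h$ belong to the Hardy space $H^2$ of $\mathbb D$, and let $S_nh$ be the part of degree less than $n$ of the Chebyshev series of $h\circ\zeta$. Then $\|h\circ\zeta-S_nh\|\lesssim\rho^n\|h\|_{H^2}$ for $n\ge0$.
\item[(ii)] If $n\ge1$ and $\mu$ annihilates all polynomials of degree less than $n$, then $\|f_\mu\|_{L^\infty(I)}\lesssim n\rho^n\|\mu\|$.
\item[(iii)] Let $r=\sum_ic_i/(x+b_i)$ with $-b_i\in\C\setminus I$. If a polynomial $p$ of degree at most $m$ vanishes at the nodes of all $-b_i$, then
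\begin{equation}\label{duality}
\Big|\int p\,d\mu\Big|\le\rho^{-m}\|p\|\,\|f_\mu-r\|_{L^\infty(I)}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
In (i) we may assume that $h$ is a polynomial. Up to a factor $2$, the $k$-th Chebyshev coefficient of $h\circ\zeta$ is the $k$-th Laurent coefficient of $h(\zeta(\frac12(w+w^{-1})))$. We compute it on $|w|=1/\rho$. As $W'$ is bounded on the unit circle, its modulus is $\lesssim\rho^k\|h\|_{H^2}$. Summing over $k\ge n$ gives (i).

In (ii), part (i) with $h(z)=z^k$ shows that $|m_k|\lesssim\min\{\rho^n,\zeta_0^k\}\|\mu\|$. Now sum over $k$ in \eqref{fmu}.

For (iii), consider the functional
\begin{equation*}
\Lambda(f)=\frac1{2\pi}\int_{-\pi}^\pi p(\tau(e^{\mathrm i\vartheta}))\,f(x(\vartheta))\,d\vartheta .
\end{equation*}
Expanding $p\circ\tau$ in its Taylor series gives $\Lambda(P_{\zeta(t)})=p(t)$ for all $t\in\mathcal E$. Thus $\Lambda(r)=0$ and $\Lambda(f_\mu)=\int p\,d\mu$. Bernstein's inequality $|p|\le\rho^{-m}\|p\|$ on $\partial\mathcal E$ yields \eqref{duality}.
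\end{proof}

Part (ii) turns a quadrature rule for $\mu$ with $n$ nodes in $[-1,1]$ into an approximant of $f_\mu$ with $n$ terms from the closure of $\D$. Interpolatory quadrature at the $n$ Chebyshev points, and Gaussian quadrature when $\mu\ge0$, recover the classical rates:
\begin{equation}\label{classical}
\begin{aligned}
E_n^\D(\ff)&\lesssim n\log(n+1)\,\rho^n&&\text{for }\ff\in B_1(\D)^J,\\
E_n^\D(f)&=O(n\rho^{2n})&&\text{for one Stieltjes function }f.
\end{aligned}
\end{equation}

\begin{remark}\label{rem:Lp}
Let $\pm a=\tau(\pm1)$ be the real vertices of $\mathcal E$. Suppose that $p$ in (iii) also vanishes at $\pm a$. Factoring out $t^2-a^2$ gives $|p(\tau(e^{\mathrm i\vartheta}))|\lesssim|\sin\vartheta|\rho^{-m}\|p\|$. Then \eqref{duality} holds, up to a constant, with the norm of $L^1(I)$. Our lower bounds use the approximants only through \eqref{duality}. Treating $\pm a$ as two more real nodes therefore extends them to $L^p(I)$ for all $p\ge1$.
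\end{remark}

\subsection{Interpolation at Equidistributed Nodes}
Both of our constructions use the points
\begin{equation*}
\theta_k=2\pi\sqrt2\,k,\qquad t_k=\cos\theta_k,\qquad k\ge1.
\end{equation*}
Equidistributed sequences of this kind serve as nested poles in \cite{DKZ,MR}. Here they locate the singularities of the targets. The elementary bound
\begin{equation}\label{diophantine}
\operatorname{dist}(k\sqrt2,\mathbb Z)\ge\frac1{4k},\qquad k\ge1,
\end{equation}
implies, for distinct $k,l\le n$,
\begin{equation}\label{separation}
|\sin\theta_k|\ge\frac1{4k},\qquad 1-|t_k|\ge\frac1{32k^2},\qquad|t_k-t_l|\ge\frac1{4n^2}.
\end{equation}

\begin{lemma}\label{lem:interpolation}
Fix $J,q\ge1$ and let $n$ be large. Let $S\subset\{1,\ldots,n\}$ be an arithmetic progression with difference $1$ or $J$.
\begin{enumerate}
\item[(i)] If $|\tilde t_k-t_k|\le n^{-4}$ for $k\in S$, then the Lagrange basis polynomials of the nodes $\{\tilde t_k\}_{k\in S}$ have norm at most $Q_n=\exp(C_J\log^2n)$, where $C_J$ depends only on $J$.
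\item[(ii)] Every polynomial $u$ of degree less than $q|S|$ satisfies
\begin{equation*}
\|u\|\le e^{O(\log^2n)}\max_{k\in S,\ 0\le i<q}|u^{(i)}(t_k)|,
\end{equation*}
with a constant depending only on $J$ and $q$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $t\in[-1,1]$ let $\varphi_t(s)=\log\max\{2|t-s|,n^{-3}\}$. The function $\theta\mapsto\varphi_t(\cos\theta)$ has variation $O(\log n)$ over a period. Its mean is $O(n^{-3/2})$, because $\log(2|t-\cos\theta|)$ has mean zero and the set where $|t-\cos\theta|<\delta$ has measure $O(\sqrt\delta)$.

The numbers $\sqrt2$ and $J\sqrt2$ have bounded partial quotients. Hence the points $\{\theta_k\}_{k\in S}$ modulo $2\pi$ have unnormalized discrepancy $O(\log n)$, and Koksma's inequality gives $\sum_{k\in S}\varphi_t(t_k)=O(\log^2n)$ uniformly in $t$; see \cite[Chapter~2, Theorems~3.4 and~5.1]{KN}. Replacing $t_k$ by $\tilde t_k$ changes each term by at most $2/n$. It follows that
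\begin{equation*}
\prod_{l\in S\setminus\{k\}}2|t-\tilde t_l|\le e^{O(\log^2n)},\qquad
\prod_{l\in S\setminus\{k\}}2|\tilde t_k-\tilde t_l|\ge e^{-O(\log^2n)},
\end{equation*}
where the second bound uses that no factor is truncated, by \eqref{separation}. This proves (i).

Now let $v_k$ be the Lagrange basis of $\{t_k\}_{k\in S}$, and let $\pi_k$ be the Taylor polynomial of degree less than $q$ of $u/v_k^q$ at $t_k$. Uniqueness of Hermite interpolation gives $u=\sum_{k\in S}v_k^q\pi_k$. We have $v_k(t_k)=1$, and $\|v_k^{(i)}\|\le n^{2i}Q_n$ by Markov's inequality. These bounds imply (ii).
\end{proof}

\section{Convergence Analysis for Complex Poles}\label{sec:complex}
In this section $\omega=1+1/J$.

\subsection{Products of Best Approximation Errors}
We need the error bound for balanced truncation, see \cite{Glo} and \cite[Chapter~7]{ZDG}. We state it for one input and transfer it from the half-plane to the disk by the Cayley transform.

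\begin{lemma}\label{lem:truncation}
Let $F_j(z)=\sum_{k\ge0}m_{j,k}z^{-k-1}$, $1\le j\le J$, be real rational functions with poles in $\mathbb D$. Let $s_0\ge s_1\ge\cdots$ be the singular values of the Hankel matrix $\Gamma=(m_{j,i+k})$, with rows indexed by $(j,i)$ and columns by $k$. For each $n\ge0$ there are rational functions $R_j$, bounded at infinity and with a common denominator of degree at most $n$ whose zeros lie in $\mathbb D$, such that
\begin{equation*}
\max_j\max_{|z|=1}|F_j(z)-R_j(z)|\le2\sum_{k\ge n}s_k.
\end{equation*}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Each $E_k^\C$ is continuous in $\ff$. We may therefore assume that $f_j=f_{\mu_j}$, where the $\mu_j$ are finitely supported real measures on $[-1,1]$ with $\|\mu_j\|\le1$. Apply Lemma~\ref{lem:truncation} to $F_j(z)=\int(z-\zeta(t))^{-1}d\mu_j(t)$. By \eqref{fmu},
\begin{equation}\label{faber}
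f_j(x)=zF_j(z)+z^{-1}F_j(z^{-1})-m_{j,0},\qquad z=e^{\mathrm i\vartheta}.
\end{equation}
The linear map $F_j\mapsto f_j$ in \eqref{faber} has norm at most $3$ in the maximum norms, and it takes $(z-\zeta)^{-1}$ to $P_\zeta$ for every $\zeta\in\mathbb D$. By the maximum principle, subtracting $R_j(\infty)$ from $R_j$ at most doubles the error. An arbitrarily small perturbation makes the common poles simple and nonzero. Hence
\begin{equation}\label{tailsum}
E_k^\C(\ff)\le12\sum_{i\ge k}s_i .
\end{equation}

As an operator from $H^2$ to $(H^2)^J$, the matrix $\Gamma$ satisfies
\begin{equation*}
\langle\Gamma h,(h_1,\ldots,h_J)\rangle=\sum_j\int(h\circ\zeta)\,\overline{(h_j\circ\zeta)}\,d\mu_j .
\end{equation*}
Thus $\Gamma=B^*A$, where $A$ and $B$ take values in $\bigoplus_jL^2(|\mu_j|)$ and are given by
\begin{equation*}
Ah=(h\circ\zeta)_{j=1}^J,\qquad B(h_1,\ldots,h_J)=\Big((h_j\circ\zeta)\,\frac{d\mu_j}{d|\mu_j|}\Big)_{j=1}^J .
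\end{equation*}
Replacing $h\circ\zeta$ by $S_kh$, and each $h_j\circ\zeta$ by $S_{\lfloor k/J\rfloor}h_j$, gives operators of rank at most $k$. Lemma~\ref{lem:transfer}(i) then shows that
\begin{equation*}
s_k(A)\lesssim\sqrt J\rho^k,\qquad s_k(B)\lesssim\rho^{k/J}.
\end{equation*}
We use $s_k\le s_k(A)s_0(B)$ and Horn's inequality $\prod_{k<m}s_k\le\prod_{k<m}s_k(A)s_k(B)$, see \cite{Horn}. With a constant $C_1=C_1(\eta)$ they give
\begin{equation}\label{horn}
s_k\le C_1\sqrt J\rho^k,\qquad\prod_{k<m}s_k\le\prod_{k<m}\big(C_1\sqrt J\rho^{\omega k}\big)\quad\text{for all }m.
\end{equation}

Put $\delta=C_1\sqrt J\rho^{2n}$. Splitting the sum in \eqref{tailsum} at $i=2n$ yields $E_k^\C(\ff)\lesssim n\max\{s_k,\delta\}$ for $k<n$. The indices $k<n$ with $s_k>\delta$ form an initial segment, to which we apply the product bound in \eqref{horn}. For the other indices we use $\delta\le C_1\sqrt J\rho^{\omega k}$. Since $n^n\le e^nn!$, this proves \eqref{product}.

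If the last assertion of the theorem failed, all errors would be positive, and the ratio of the two sides of \eqref{product} would grow at least like $2^n$. This is impossible.
\end{proof}

\subsection{An Extremal Family of Targets}
We distribute the points $t_k$ cyclically among the targets. Let $j(k)\in\{1,\ldots,J\}$ be congruent to $k$ modulo $J$, and set
\begin{equation}\label{example}
f_j^*=f_{\mu_j^*},\qquad\mu_j^*=\sum_{k:\,j(k)=j}\alpha_k\delta_{t_k},\qquad\alpha_k=e^{-\sqrt k}.
\end{equation}
For large $n$ let $Q=Q_{2n}$ and $N=N(n)=n+\lceil C_2\sqrt n\log^2n\rceil\le2n$. We have $\sum_{k>N}\alpha_k\le2(\sqrt N+1)e^{-\sqrt N}$ and $\sqrt N-\sqrt{n+1}\ge\frac13C_2\log^2n$. We can therefore fix $C_2=C_2(J)$ so that
\begin{equation}\label{tail}
\sum_{k>N}\alpha_k\le n^{-5}Q^{-2}\alpha_{n+1}\qquad\text{for all large }n.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
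\emph{Lower bound.} Identify a complex polynomial $u$ of degree at most $n$ with the vector $\uu=(u(t_k))_{k\le n+1}$, whose Euclidean norm is $|\uu|$. By Lemma~\ref{lem:interpolation}, $\|u\|\le(n+1)Q|\uu|$. For $k\le n+1$, let $v_k$ be the Lagrange basis polynomial at $t_k$ for the nodes $\{t_l:l\le N,\ j(l)=j(k)\}$. Then $\deg v_k\le N/J$ and $\|v_k\|\le Q$. For finite measures $\boldsymbol\mu=(\mu_1,\ldots,\mu_J)$ on $[-1,1]$, define a square matrix $M_n(\boldsymbol\mu)$ by
\begin{equation}\label{matrix}
\big(M_n(\boldsymbol\mu)\uu\big)_k=\frac1{\alpha_k}\int uv_k\,d\mu_{j(k)},\qquad1\le k\le n+1 .
\end{equation}
If $u$ vanishes at the nodes of the shared poles of $r_1,\ldots,r_J$, then \eqref{duality} with $p=uv_k$ gives
\begin{equation}\label{test}
|M_n(\boldsymbol\mu)\uu|\le e^{O(\sqrt n\log^2n)}\rho^{-\omega n}\,|\uu|\,\max_j\|f_{\mu_j}-r_j\|_{L^\infty(I)} .
\end{equation}

For $\boldsymbol\mu=\boldsymbol\mu^*$, the atoms of index at most $N$ contribute exactly $u(t_k)$ to \eqref{matrix}. By \eqref{tail}, the others contribute at most $(n+1)n^{-5}|\uu|$. Hence, in the spectral norm,
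\begin{equation}\label{identity}
\|M_n(\boldsymbol\mu^*)-\mathrm{Id}\|_2\le\tfrac12 .
\end{equation}
Given any $n$ poles, some $u\ne0$ of degree at most $n$ vanishes at their nodes. The lower bound follows from \eqref{test} and \eqref{identity}.

\emph{Upper bound.} Let $\sigma_j$ be the part of $\mu_j^*$ with indices $k>N$, and let $\mu_j'$ be $\mu_j^*$ with the atoms $n<k\le N$ removed. We move the first $n$ nodes slightly so that they carry a simultaneous Gaussian rule for $\mu_1',\ldots,\mu_J'$.

For $k\le n$, let $p_k$ be the Lagrange basis polynomial at $t_k$ for the nodes $\{t_l:l\le n,\ j(l)=j(k)\}$. For $\xi$ in the cube $[-n^{-4},n^{-4}]^n$, put
\begin{equation*}
u_\xi(t)=\prod_{l\le n}(t-t_l-\xi_l),\qquad
\gamma_k=\prod_{l\le n,\ l\ne k}(t_k-t_l-\xi_l),\qquad
\Phi_k(\xi)=\frac1{\alpha_k\gamma_k}\int u_\xi p_k\,d\sigma_{j(k)} .
\end{equation*}
The polynomial $u_\xi/\gamma_k$ is $t-t_k-\xi_k$ times a Lagrange basis polynomial covered by Lemma~\ref{lem:interpolation}(i), so its norm is at most $2Q$. By \eqref{tail}, $|\Phi_k(\xi)|\le2n^{-5}\le n^{-4}$. Brouwer's theorem provides a point $\xi$ with $\Phi(\xi)=\xi$. Since $u_\xi(t_k)=-\xi_k\gamma_k$, this means that $\int u_\xi p_k\,d\mu'_{j(k)}=0$ for all $k\le n$.

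Thus $u_\xi$ is orthogonal, with respect to every $\mu_j'$, to all polynomials of degree less than $\lfloor n/J\rfloor$. Let $\nu_j$ be the interpolatory quadrature rule for $\mu_j'$ at the zeros of $u_\xi$. These zeros are distinct and lie in $(-1,1)$ by \eqref{separation}. Division by $u_\xi$ shows that $\nu_j$ is exact for degrees less than $n+\lfloor n/J\rfloor$. Moreover, $\|\nu_j\|\le nQ\|\mu_j'\|$. We apply Lemma~\ref{lem:transfer}(ii) to $\mu_j'-\nu_j$ and restore the $N-n$ removed atoms as additional poles. The result is
\begin{equation*}
E_{N(n)}^\D(\ff^*)\le e^{O(\log^2n)}\rho^{\omega n}.
\end{equation*}
For a general degree $m$, take the largest $n$ with $N(n)\le m$. Then $n\ge m-O(\sqrt m\log^2m)$, and the upper bound follows.
\end{proof}

\subsection{Convergence Rate for Typical Targets}
\begin{proof}[Proof of Theorem~\ref{thm:typical}]
Write $f_j=f_{\mu_j}$, and let $T_n=M_n(\boldsymbol\mu^*)^{-1}M_n(\boldsymbol\mu)$ for large $n$. By \eqref{matrix} and \eqref{identity},
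\begin{equation*}
\|T_n\|_2\le e^{O(\sqrt n)},\qquad M_n(\boldsymbol\mu+\lambda\boldsymbol\mu^*)=M_n(\boldsymbol\mu^*)(T_n+\lambda\,\mathrm{Id}).
\end{equation*}
Exclude those $\lambda$ that lie within $e^{-\sqrt n}$ of an eigenvalue of $-T_n$ for infinitely many $n$. They form a set of Hausdorff dimension zero, because $\sum_n(n+1)e^{-s\sqrt n}<\infty$ for every $s>0$.

Fix any other $\lambda$ and write $E_k=E_k^\C(\ff+\lambda\ff^*)$. For large $n$ we have $|\det(T_n+\lambda\,\mathrm{Id})|\ge e^{-(n+1)\sqrt n}$, while every singular value of $T_n+\lambda\,\mathrm{Id}$ is at most $e^{O(\sqrt n)}$. Hence at most $d_n=\lceil C_3n^{3/4}\rceil$ singular values are smaller than $e^{-n^{3/4}}$, with $C_3$ independent of $n$. The right singular vectors of the others span a space of dimension at least $n+1-d_n$. Given any $n-d_n$ poles, this space contains a vector $\uu\ne0$ whose polynomial vanishes at their nodes. Then \eqref{test} and \eqref{identity} give $E_{n-d_n}\ge e^{-O(n^{3/4})}\rho^{\omega n}$. By monotonicity, the numbers $e_k=\log(E_k\rho^{-\omega k})$ satisfy
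\begin{equation}\label{eklower}
e_k\ge-O\big((k+1)^{3/4}\big),\qquad k\ge0 .
\end{equation}

Theorem~\ref{thm:upper}, after scaling, gives $\sum_{k\le n}e_k\le O(n\log n)$. Monotonicity of $E_k$ also gives $e_k\ge e_n-\omega(n-k)\log(1/\rho)$ for $k\le n$. We use this bound for the last $L=\lceil n^{7/8}\rceil$ terms of the sum and \eqref{eklower} for the rest. It follows that $Le_n\le O(L^2+n^{7/4})$, so $e_n\le O(n^{7/8})$. Therefore $e_n/n\to0$.
\end{proof}

\section{Convergence Analysis for Real Poles}\label{sec:real}
Suppose that $n$ real poles approximate $f_\mu$ at a geometric rate better than $\rho^n$, and let $u$ be the polynomial whose zeros are their nodes. By \eqref{duality}, the measure $u\,d\mu$ nearly annihilates all polynomials of degree up to some fraction of $n$. We construct $\mu$ so that this never happens. It consists of clusters that act like derivatives of high order $q$. On the scale $1/n$, the relevant clusters are at distance of order $q$ or more from each other. Since $u$ is real-rooted, multiplication by $u$ reduces almost all of them to order at most one, and such a sparse distribution cannot have a wide spectral gap.

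\subsection{Real-Rooted Polynomials and Spectral Gaps}
The first lemma is a standard consequence of an inequality of Sz\'asz type, cf.~\cite{Sz}. It is the only place where the reality of the poles is used.

\begin{lemma}\label{lem:szasz}
Let $q\ge2$ and $0<\delta\le1$. The real polynomials $U$ with only real zeros that satisfy
\begin{equation*}
\max_{0\le i\le q}|U^{(i)}(0)|\le1,\qquad\max_{0\le i\le q-2}|U^{(i)}(0)|\ge\delta
\end{equation*}
are uniformly bounded on every compact subset of $\C$.
\end{lemma}
\begin{proof}
Choose $i\le q-2$ such that $G=U^{(i)}$ has $|G(0)|\ge\delta$. The zeros $z_l$ of $G$ are real by Rolle's theorem, and
\begin{equation*}
\Big|\sum_l\frac1{z_l}\Big|=\Big|\frac{G'(0)}{G(0)}\Big|\le\frac1\delta,\qquad
\sum_l\frac1{z_l^2}=\frac{G'(0)^2}{G(0)^2}-\frac{G''(0)}{G(0)}\le\frac2{\delta^2}.
\end{equation*}
Since $|1-z/z_l|^2\le\exp(-2\operatorname{Re}z/z_l+|z|^2/z_l^2)$, we get $|G(z)|\le\exp(|z|/\delta+|z|^2/\delta^2)$. Integrating $i$ times bounds $U$.
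\end{proof}

Let $\mathcal S_\beta$ be the space of real Schwartz functions $\phi$ whose Fourier transform $\int\phi(y)e^{-\mathrm i\xi y}dy$ vanishes for $|\xi|>\beta$.

\begin{lemma}\label{lem:gap}
There is an absolute integer constant $C_0\ge8$ with the following property. Let $q\ge1$ be an integer, let $Y\subset\R$ be a set whose points are at least $q/8$ apart, and let
\begin{equation}\label{distribution}
\sigma(\phi)=\sum_{y\in Y}\sum_{i=0}^{q+1}c_{y,i}\,\phi^{(i)}(y)
\end{equation}
with bounded real coefficients. Call $y$ exceptional if $c_{y,i}\ne0$ for some $i\ge2$. If there are finitely many exceptional points and $\sigma$ vanishes on $\mathcal S_{C_0/q}$, then all $c_{y,i}$ are zero.
\end{lemma}
\begin{proof}
Fix an even $\phi_0\in\mathcal S_1$ with $\phi_0(0)=1$, and put $\phi_1(y)=y\phi_0(y)$. Choose $A_0$ such that $|\phi_i(y)|+|\phi_i'(y)|\le A_0y^{-2}$ for $i=0,1$. Take $C_0\ge8$ with $C_0^2\ge900A_0$, and let $\beta=C_0/(2q)$.

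Suppose that some coefficient is nonzero. After a translation, $0\in Y$ and there is a largest $r$ with $c_{0,r}\ne0$. Set
\begin{equation*}
\psi(y)=y^r\phi_0(\beta y)\prod_{y'}(y-y')^{q+2}\in\mathcal S_\beta,
\end{equation*}
where $y'$ runs over the nonzero exceptional points. By the Leibniz rule,
\begin{equation*}
\sigma(\psi\phi)=\sum_{y\in Y}\big(e_{y,0}\,\phi(y)+e_{y,1}\,\beta^{-1}\phi'(y)\big)
\end{equation*}
with bounded coefficients and $e_{0,0}\ne0$. This expression vanishes for $\phi\in\mathcal S_\beta$, because then $\psi\phi\in\mathcal S_{2\beta}$.

Let $M=\sup|e_{y,i}|\in(0,\infty)$. Take $\phi=\phi_i(\beta(\cdot-y))$ with $y\in Y$ and $i\in\{0,1\}$. The point $y$ contributes exactly $e_{y,i}$, and the points of $\beta Y$ are at least $C_0/16$ apart. Hence
\begin{equation*}
|e_{y,i}|\le2A_0M\sum_{l\ge1}\Big(\frac{16}{lC_0}\Big)^2\le\frac{256\pi^2}{2700}M<0.95\,M .
\end{equation*}
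This contradicts the definition of $M$.
\end{proof}

\subsection{Construction of the Target}
Let $w(s)=\exp(-\log^4s)$ for $s\ge1$. We call a sequence of integers $(q_k)_{k\ge k_*}$ \emph{admissible} if $8\le q_k\le\sqrt{\log k}$ for all $k\ge k_*$. For such a sequence put $h_k=w(k)^{1/(2q_k)}$ and
\begin{equation}\label{clusters}
\mu=\sum_{k\ge k_*}\nu_k,\qquad
\nu_k=\sqrt{w(k)}\,\sum_{i=0}^{q_k}(-1)^{q_k-i}\binom{q_k}{i}\delta_{t_k+ih_k}.
\end{equation}
Admissibility forces $\log k\ge64$, so $q_kh_k<1/(32k^2)$. By \eqref{separation}, all atoms lie in $(-1,1)$. The norms $\|\nu_k\|=2^{q_k}\sqrt{w(k)}$ are summable, so $f_\mu\in\Lone$. Since $\sqrt{w(k)}\,h_k^{q_k}=w(k)$, the mean value theorem for finite differences gives, for each real polynomial $p$,
\begin{equation}\label{meanvalue}
\int p\,d\nu_k=w(k)\,p^{(q_k)}(s)\qquad\text{for some }s\in[t_k,t_k+q_kh_k].
\end{equation}

\begin{proposition}\label{prop:real}
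For each integer $q\ge C_0$ there is an integer $n_q$ such that the following holds for $n\ge n_q$. Let $\mu$ be given by an admissible sequence with $k_*\le n/\log n$ and $q_k\in\{q,q+1\}$ for $n/\log n<k\le n$. Let $u\ne0$ be a real polynomial of degree at most $n$, with only real zeros, that vanishes on the support of $\nu_k$ for all $k\le n/\log n$. Then there is a real polynomial $v\ne0$ with
\begin{equation*}
\deg v\le\frac{C_0n}q,\qquad\Big|\int uv\,d\mu\Big|\ge w(n)\|u\|\|v\| .
\end{equation*}
\end{proposition}
\begin{proof}
Fix $q$ and suppose that there are counterexamples $(n,\mu,u)$ with $n\to\infty$. Normalize $\|u\|=1$. Constants below may depend on $q$, and we pass to subsequences without changing notation. Throughout, $v$ is a real polynomial of degree at most $C_0n/q\le n$, so that
\begin{equation}\label{assumption}
\Big|\int uv\,d\mu\Big|\le w(n)\|v\| .
\end{equation}

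\emph{Step 1: reduction to derivatives.} Let $K=4n/q$ and $\mathcal K=\{k:n/\log n<k\le K\}$, and put
\begin{equation*}
L(v)=\sum_{k\in\mathcal K}w(k)\,(uv)^{(q_k)}(t_k).
\end{equation*}
The clusters with $k\le n/\log n$ do not contribute to $\int uv\,d\mu$. Markov's inequality gives $\|(uv)^{(i)}\|\le(2n)^{2i}\|v\|$. For $k>K$ and large $n$ we have $2n\le k^2$. By \eqref{meanvalue}, the clusters with $k>K$ therefore contribute at most
\begin{equation*}
\|v\|\sum_{k>K}w(k)e^{4\log^2k}\le w(K)e^{O(\log^2n)}\|v\| .
\end{equation*}
For $k\in\mathcal K$, moving $s$ to $t_k$ in \eqref{meanvalue} changes the contribution by at most $w(k)q_kh_k(2n)^{2q+4}\|v\|$. For large $n$, the sum of these changes is at most
\begin{equation*}
n^{O(1)}w(n/\log n)^{1+1/(2q+2)}\|v\|\le w(n)\|v\| .
\end{equation*}
Since $w(n)\le w(K)$, we conclude from \eqref{assumption} that
\begin{equation}\label{Lsmall}
|L(v)|\le w(K)e^{O(\log^2n)}\|v\| .
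\end{equation}

\emph{Step 2: normalization.} For $k\in\mathcal K$ let $\ell_k=|\sin\theta_k|/n$. By \eqref{separation}, $1/(4n^2)\le\ell_k\le1$. Define
\begin{equation*}
U_k(z)=w(k)\ell_k^{-q_k}u(t_k+\ell_kz),\qquad
a_{k,i}=U_k^{(q_k-i)}(0)=w(k)\ell_k^{-i}u^{(q_k-i)}(t_k)
\end{equation*}
for $0\le i\le q_k$. By the Leibniz rule,
\begin{equation}\label{leibniz}
L(v)=\sum_{k\in\mathcal K}\sum_{i=0}^{q_k}\binom{q_k}ia_{k,i}\,\ell_k^iv^{(i)}(t_k).
\end{equation}
Let $X=\max|a_{k,i}|$, and let the maximum be attained at the cluster $k_0\in\mathcal K$. The set $S=\{k\in\mathcal K:k\le K/2\}$ has $q|S|>n$ for large $n$. Lemma~\ref{lem:interpolation}(ii) gives
\begin{equation*}
X\ge w(K/2)e^{-O(\log^2n)}\ge w(K)e^{c\log^3n}
\end{equation*}
for some $c>0$. Thus \eqref{Lsmall} implies, uniformly in $v$,
\begin{equation}\label{Lnegligible}
|L(v)|/X\le o(1)\|v\| .
\end{equation}

\emph{Step 3: passage to the line.} Write $V(y)=v(\cos(y/n))$ and $y_k=n\theta_k$. Then $V(y_k+y)=v(t_k+\ell_kz_k(y))$, where
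\begin{equation*}
z_k(y)=\frac{\cos(\theta_k+y/n)-\cos\theta_k}{\ell_k},\qquad|z_k'(0)|=1,\qquad|z_k^{(i)}(0)|\le4\quad(i\ge2).
\end{equation*}
By the chain rule, the vectors $(\ell_k^iv^{(i)}(t_k))_{i\le q_k}$ and $(V^{(i)}(y_k))_{i\le q_k}$ are related by a lower triangular matrix that is bounded together with its inverse. So \eqref{leibniz} becomes
\begin{equation}\label{LV}
\frac{L(v)}X=\sum_{k\in\mathcal K}\sum_{i=0}^{q+1}c_{k,i}V^{(i)}(y_k),
\end{equation}
with $c_{k,i}=0$ for $i>q_k$. Each $c_{k,i}$ is a combination, with bounded coefficients, of the numbers $a_{k,i'}/X$ with $i'\ge i$. In addition, $\max_i|c_{k_0,i}|$ is bounded away from zero.

For $\phi\in\mathcal S_{C_0/q}$ take
\begin{equation*}
V(y)=\sum_{l\in\mathbb Z}\big(\phi(y+2\pi nl-y_{k_0})+\phi(-y+2\pi nl-y_{k_0})\big).
\end{equation*}
By Poisson summation, this function comes from a real polynomial $v$ with $\deg v\le C_0n/q$. Its norm $\|v\|$ is bounded independently of $n$. For this $V$, the right side of \eqref{LV} is an expression $\sigma_n(\phi)$ of the form \eqref{distribution}. Its points are
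\begin{equation}\label{points}
2\pi n(\kappa\sqrt2+l)-y_{k_0},\qquad\kappa=\pm k,\quad k\in\mathcal K,\quad l\in\mathbb Z,
\end{equation}
and its coefficients are $(\pm1)^ic_{k,i}$. Two points with the same $\kappa$ are at least $2\pi n$ apart. By \eqref{diophantine}, the distance between points with $\kappa\ne\kappa'$ is at least
\begin{equation}\label{spacing}
\frac n{|\kappa-\kappa'|}\ge\frac n{2K}=\frac q8 .
\end{equation}

Enumerate the points \eqref{points} in increasing order by the integers, giving index $0$ to the origin. Along a diagonal subsequence, each point converges in $[-\infty,\infty]$ and each coefficient converges. The finite limits form a set $Y$ whose points are at least $q/8$ apart. By dominated convergence, $\sigma_n(\phi)\to\sigma(\phi)$, where $\sigma$ has the form \eqref{distribution} and has a nonzero coefficient at the origin. By \eqref{Lnegligible}, $\sigma$ vanishes on $\mathcal S_{C_0/q}$.

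\emph{Step 4: there are at most two exceptional points.} Suppose that there are three. Along a subsequence, two of them are limits of points \eqref{points} whose labels $\kappa,\kappa'$ have the same sign. These two points stay at bounded distance, so $\kappa\ne\kappa'$. We may assume that $k=|\kappa|<k'=|\kappa'|$. By \eqref{spacing}, $k'-k\ge c'n$ for some $c'>0$. Consequently, for some $c''>0$,
\begin{equation}\label{weightgap}
\frac{w(k')}{w(k)}\le\exp\big(-\log^3k'\,\log(k'/k)\big)\le e^{-c''\log^3n}.
\end{equation}
Also $\theta_{k'}-\theta_k=O(1/n)$ modulo $2\pi$. Hence $|t_{k'}-t_k|=O(\ell_k+n^{-2})=O(\ell_k)$, so the point $z'=(t_{k'}-t_k)/\ell_k$ stays bounded.

The limit point belonging to $k$ is exceptional, so $\max_{i\ge2}|a_{k,i}|\ge\delta X$ for some fixed $\delta>0$. Lemma~\ref{lem:szasz}, with $q_k$ in place of $q$, shows that the polynomials $U_k/X$ are uniformly bounded on compact sets. By Cauchy's estimates, $U_k^{(r)}(z')=O(X)$ for $r\le q+1$. Therefore $w(k)|u^{(r)}(t_{k'})|\le n^{O(1)}X$ for these $r$, and \eqref{weightgap} gives
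\begin{equation*}
\frac{|a_{k',i}|}X\le n^{O(1)}\frac{w(k')}{w(k)}\to0\qquad\text{for all }i.
\end{equation*}
All coefficients of $\sigma$ at the limit point belonging to $k'$ thus vanish. This is impossible, since that point is exceptional.

Lemma~\ref{lem:gap} now shows that all coefficients of $\sigma$ are zero, which contradicts Step~3.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Choose integers $N_q$, $q\ge C_0$, with $N_q\ge e^{q^2}$ and $N_{q+1}\ge\max\{N_q^2,n_q\}$. Put $k_*=N_{C_0}$ and $q_k=q$ for $N_q\le k<N_{q+1}$. This sequence is admissible. Let $\mu$ be the measure \eqref{clusters}. For large $n$, define $q(n)$ by $N_{q(n)+1}\le n<N_{q(n)+2}$. Then $q(n)\to\infty$. Moreover, $n\ge n_{q(n)}$ and $n/\log n\ge\sqrt n\ge N_{q(n)}$, so Proposition~\ref{prop:real} applies with $q=q(n)$.

Let $r$ be a partial fraction with $m$ real poles, where $m$ is large. Let $n\ge2$ be the least integer with $n-2n/\sqrt{\log n}\ge m$, so that $n=m+o(m)$. The clusters $\nu_k$ with $k\le n/\log n$ have at most $2n/\sqrt{\log n}$ atoms in total. Let $u$ be the monic polynomial whose zeros are these atoms and the nodes of the poles of $r$. It has only real zeros and degree at most $n$. Take $v$ from Proposition~\ref{prop:real} and apply \eqref{duality} to $p=uv$. We obtain
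\begin{equation*}
\|f_\mu-r\|_{L^\infty(I)}\ge w(n)\,\rho^{\,n+C_0n/q(n)}=\rho^{\,m+o(m)},
\end{equation*}
uniformly in $r$. Together with \eqref{classical}, this proves the first assertion for any nonzero multiple $f$ of $f_\mu$ that lies in $B_1(\D)$.

For the second assertion, take the Jordan decomposition $\mu=\mu_+-\mu_-$ and set $f_\pm=f_{\mu_\pm}$. Then $E_n^\R(f_+,f_-)\ge\frac12E_n^\R(f_\mu)$, and \eqref{classical} again gives the matching upper bound.
\end{proof}

\section{Concluding Remarks}
We have determined the best exponent that can be guaranteed, along a subsequence of degrees, for any $J$ fixed targets in the variation space of the rEIM dictionary. Relative to the Zolotarev exponent, it is $1+1/J$ for complex shared poles and $1$ for real ones. Enlarging the dictionary by complex poles therefore improves the worst-case exponent, by an amount that tends to zero as the number of targets grows.

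These are asymptotic statements for fixed $\eta$ about the whole class $\Lone$, and special targets such as $x^{-s}$ can be approximated faster. The proof of Theorem~\ref{thm:real} uses compactness and gives no explicit bound for the term $o(n)$. We do not know the rate of real poles for typical targets in the sense of Theorem~\ref{thm:typical}, nor whether the factor $\exp(O(\sqrt n\log^2n))$ in Theorem~\ref{thm:example} can be replaced by a power of $n$ for a suitable family when $J\ge2$.

\end{document}
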